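\documentclass[aps, pra, onecolumn, 10pt, tightenlines, notitlepage]{revtex4-1}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{hyperref}

\DeclareMathOperator{\tr}{Tr}
\newcommand{\ct}{^{\dagger}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\ket}[1]{\lvert #1\rangle}
\newcommand{\bra}[1]{\langle #1\rvert}
\newcommand{\sS}{\mathsf{S}}
\newcommand{\sM}{\mathsf{M}}
\newcommand{\sR}{\mathsf{R}}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}

\begin{document}

\title{Basis-independent noise parameters that can be benchmarked at size-independent cost}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Randomized benchmarking estimates the fidelity of $n$-qubit noise from a number of channel uses that does not grow with $n$.
We ask which other properties of the noise can be estimated at such a cost, and whether more elaborate experiments can reach properties that randomized benchmarking cannot.
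We answer both questions for bounded, basis-independent parameters, assuming either that the noise is unital or that the parameter is unchanged by idle qubits.
Such a parameter can be estimated at size-independent cost by an adaptive protocol with $n-\omega(1)$ ancillas if and only if it is uniformly approximated by combinations of Kraus-operator moments indexed by noncrossing partitions.
It can then be estimated from nonadaptive random Clifford sequences with no ancilla, at a cost that may be much larger but is still independent of $n$.
With unlimited ancillas the same classification holds with arbitrary partitions, and for unital noise three registers and one control qubit are enough.
Finally, for process fidelity at least $2/3$, the only functions of the Choi spectrum accessible with $n-\omega(1)$ ancillas are the continuous functions of its largest eigenvalue $\lambda$.
We estimate $1-\lambda$ to multiplicative precision using one control qubit.
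\end{abstract}

\maketitle

\section{Introduction}

A noise channel on $n$ qubits has exponentially many parameters, and an experiment on a large device can report only a few of them.
Randomized benchmarking (RB)~\cite{Emerson2005,Knill2008,Magesan2011} reports the fidelity.
It uses the channel a number of times that is independent of $n$, and it tolerates state-preparation and measurement (SPAM) errors.
Harper \emph{et al.}~\cite{Harper2019} proved that it also attains multiplicative precision.
They observed that every fully scalable characterization method known at the time was a form of RB, and they left open how to make the measurement of the unitarity~\cite{Wallman2015} scalable.
Two general questions lie behind these remarks.
Which properties of a noise channel can be estimated at a cost independent of system size?
Is RB able to estimate all of them?

Earlier work treats particular properties or other notions of learnability.
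When cost is ignored, RB determines the unital part of a channel~\cite{Kimmel2014}, and the combinations of parameters that survive unknown SPAM errors have been characterized~\cite{Xu2026}.
The unitarity needs exponentially many experiments if the system is measured after every use of the channel~\cite{Aharonov2022,Chen2021,ChenWang2022}, while a second register makes it easy~\cite{ChenWang2022}.
That measurement model excludes RB, which keeps the system coherent through many uses.
Incoherent errors can be estimated perturbatively when a pulse inverse is available~\cite{Santos2023}, and the unitarity has been studied for mid-scale systems~\cite{Figueroa2024}.
Memory thresholds are known for the purity and other invariants of \emph{states}~\cite{ChenGongYe2024,Arunachalam2026,Hierarchy2026}.
For unitary dynamics, invariant theory gives query lower bounds~\cite{She2023}, and out-of-time-order correlators are known to be hard for time-ordered experiments~\cite{Cotler2023}.
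To our knowledge, no classification of the scalable parameters of a general channel has been given.

In this paper, we give such a classification for bounded parameters that do not depend on a choice of basis.
We assume either that the noise is unital or that the parameter is unchanged by adding idle qubits.
To each set partition we associate a \emph{moment} of the channel, built from traces of its Kraus operators.
With $n-\omega(1)$ ancillas, the parameters that can be estimated at size-independent cost are exactly those approximated by combinations of noncrossing moments.
Random Clifford sequences measure every such moment.
In this sense RB is complete: adaptivity, mid-circuit measurements, universal gates and almost a full register of perfect memory add no further parameters, although they may lower the cost.
With unlimited memory all partitions become available, and for unital noise three registers and a control qubit already reach all of them.
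These statements are analogous to the canonical tester for dense graphs~\cite{Goldreich2003} and the description of estimable graph parameters by subgraph densities~\cite{Borgs2008}.

We then apply the classification to familiar figures of merit.
The trace distance between the noisy and ideal Choi states is scalable without ancillas.
For channels with process fidelity at least $2/3$, so is the largest Choi eigenvalue $\lambda$, and nothing else about the Choi spectrum is.
In particular, the exact unitarity is not.
The incoherent error rate $1-\lambda$ can be estimated to multiplicative precision with one control qubit.

Throughout, $d=2^n$ and $\tau=\tr/d$.
Pauli operators are Hermitian, and a random Pauli is uniform over all $d^2$ of them, so that
\begin{align}\label{eq:twirl}
\bbE\, PXP=\tau(X)I .
\end{align}
The noise is a trace-preserving channel $\Lambda(X)=\sum_iK_iXK_i\ct$.
Its Choi state is $J=(\Lambda\otimes\id)(\ket{\Phi}\bra{\Phi})$, where $\ket{\Phi}$ is the standard maximally entangled state, and its process fidelity is $F=\bra{\Phi}J\ket{\Phi}$.

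\section{Scalable parameters}\label{sec:framework}

We first specify the experiments with which RB will be compared.
A \emph{$(T,k)$-protocol} acts on the $n$-qubit system $\sS$ and a noiseless memory $\sM$ of $k$ ancilla qubits.
It makes $T$ calls to $\Lambda$ on $\sS$.
Before, between and after the calls it applies arbitrary instruments with finitely many outcomes, which may depend on all earlier outcomes.
The instruments may use any amount of workspace, but only $\sS$ and $\sM$ hold quantum information during a call.
Classical memory is unlimited.
The output is a function $g(y)\in[-1,1]$ of the list $y$ of outcomes.
Resets are allowed, so $T$ counts the calls in all shots together.

A \emph{parameter} is a function $f$ with values in $[-1,1]$, defined on a set of channels on varying numbers of qubits.
We require that its domain and its value be invariant under the change of basis $\Lambda\mapsto\Lambda^V$, where $\Lambda^V$ has Kraus operators $VK_iV\ct$ and $V$ is any unitary.
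We also require at least one of the following conditions.
\begin{itemize}
\item[(U)] Every channel in the domain is unital.
\item[(S)] The domain is closed under adding idle qubits, and $f(\Lambda\otimes\id)=f(\Lambda)$.
\end{itemize}
Condition (S) is the stability criterion of Ref.~\cite{Gilchrist2005}.
It holds for the process fidelity, the Choi purity, the Choi trace distance and the diamond distance.

We call $f$ \emph{scalable with $k(n)$ ancillas} if for every $\epsilon>0$ there is a $T$ with the following property.
For all large $n$, some $(T,k(n))$-protocol estimates $f(\Lambda)$ to within $\epsilon$, with probability at least $2/3$, for every $n$-qubit channel in the domain.
The only resource counted is the number of calls.

\subsection{Moments}

For Kraus indices $i_1,\dots,i_T$, set
\begin{align}\label{eq:letters}
(X_1,\dots,X_{2T})=(K_{i_1},\dots,K_{i_T},K_{i_T}\ct,\dots,K_{i_1}\ct).
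\end{align}
Call $t$ thus has a \emph{forward} position $t$ and a \emph{backward} position $t^*=2T+1-t$.
For a partition $\pi$ of $\{1,\dots,2T\}$, define the \emph{moment} of length $T$
\begin{align}\label{eq:moment}
M_\pi(\Lambda)=\sum_{i_1,\dots,i_T}\ \prod_{\{b_1<\dots<b_\ell\}\in\pi}\tau(X_{b_\ell}\cdots X_{b_1}).
\end{align}
It is unchanged by a change of Kraus operators, a change of basis, or the addition of idle qubits.

A partition is \emph{noncrossing} if there are no $a<b<c<e$ with $a,c$ in one block and $b,e$ in another.
It is \emph{$w$-colorable} if its blocks can be divided into $w$ noncrossing families.
For example, a single block gives $M_\pi=1$, and $\{1\},\{2\}$ gives $F$.
The smallest crossing partition, $\{1,3\},\{2,4\}$, gives $\tr J^2$.
A product of two moments is again a moment, obtained by placing all calls of one after all calls of the other.
This operation creates no crossings.

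We say that $f$ is \emph{generated by} a family of moments if for every $\epsilon>0$ there are a finite subfamily and a constant $L$ such that, for all large $n$, some complex coefficients supported on that subfamily satisfy
\begin{align}\label{eq:generated}
\sum_\pi|c_\pi|\le L,\qquad \Bigl|f(\Lambda)-\sum_\pi c_\pi M_\pi(\Lambda)\Bigr|\le\epsilon
\end{align}
for every $n$-qubit channel in the domain.

\subsection{Classification}

\begin{thm}\label{thm:main}
For a parameter $f$ satisfying (U) or (S), the following are equivalent.
\begin{itemize}
\item[(a)] $f$ is scalable with $k(n)$ ancillas, for some $k$ such that $n-k(n)\to\infty$.
\item[(b)] $f$ is generated by the noncrossing moments.
\item[(c)] $f$ is scalable by the nonadaptive protocol of Sec.~\ref{sec:protocol}, which uses Clifford gates and one control qubit.
\item[(d)] $f$ is scalable with no ancilla by nonadaptive random Clifford sequences, each starting in a stabilizer state and ending in one Pauli measurement.
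\end{itemize}
Under (S), the coefficients in (b) can be chosen independently of $n$.
\end{thm}

The protocol in (c) tolerates unknown SPAM errors, and so does the protocol in (d) when the noise is unital.
As in Ref.~\cite{Harper2019}, this requires the SPAM constant $A$ defined below to be bounded away from zero.

\begin{thm}\label{thm:memory}
A parameter satisfying (U) or (S) is scalable with $k(n)$ ancillas for some function $k$ if and only if it is generated by all moments.
Under (U), it is then scalable with $2n+1$ ancillas.
\end{thm}

\section{Moment benchmarking protocol}\label{sec:protocol}

Fix a noncrossing partition $\pi$ of length $T$, and let $B(t)$ be the block containing position $t$.
The protocol twirls the two branches of a control qubit differently, and reuses a twirl whenever two positions share a block.
It is a one-clean-qubit experiment~\cite{Knill1998}.
Coherently controlled random sequences were used to measure the fidelity in Ref.~\cite{Miguel2020}; here the two branches are correlated across different times.

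\vspace{6pt}
\noindent\fbox{\parbox{0.97\textwidth}{
\begin{enumerate}
\item Choose an integer $m\ge0$. Prepare the control in $\ket{+}$ and the system in any fixed state.
\item Apply a random Pauli to the system and $\mathrm{diag}(1,\mathrm{i}^j)$ to the control, with $j$ uniform in $\{0,1,2,3\}$.
\item Do the following $m$ times, with fresh randomness each time.
Draw an independent random Pauli $Q_B$ for each block $B$.
For $t=1,\dots,T$, apply $G_t$, then $\Lambda$, then $G_t\ct$, where
\begin{align*}
G_t=\ket{0}\bra{0}\otimes Q_{B(t)}+\ket{1}\bra{1}\otimes Q_{B(t^*)} .
\end{align*}
Then apply a random Pauli to the system.
\item Measure the control in the $\ket{\pm}$ basis, and multiply the outcome $\pm1$ by $\mathrm{i}^j$.
\item Average over repetitions of steps 1--4 to estimate the mean $\bar q(m)$.
\end{enumerate}}}
\vspace{6pt}

The gates between two calls merge into a single Clifford gate.
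We may therefore regard $\Lambda\otimes\id$ as gate-independent noise on these gates, with the noise on the last gate absorbed into the measurement.
Let $\rho$ and $O$ be the state and observable actually realized on the control and system.
Write $\rho_{01}=\bra{0}\rho\ket{1}$ and $O_{10}=\bra{1}O\ket{0}$ for their blocks with respect to the control.

\begin{lem}\label{lem:decay}
For noncrossing $\pi$,
\begin{align}\label{eq:decay}
\bar q(m)=A\,M_\pi(\Lambda)^m,\qquad A=\tr(\rho_{01})\,\tau(O_{10}),
\end{align}
and $A=1/2$ without SPAM errors.
For $w$-colorable $\pi$, the same decay is obtained with $(w-1)n+1$ ancillas.
\end{lem}

\begin{proof}
The weighted average over $j$ keeps only the $\ket{0}\bra{1}$ block of the state.
By Eq.~\eqref{eq:twirl}, this block is $\tr(\rho_{01})I/d$ after step 2.
Call $t$ multiplies it on the left by $Q_{B(t)}K_{i_t}Q_{B(t)}$ and on the right by $Q_{B(t^*)}K_{i_t}\ct Q_{B(t^*)}$, summed over $i_t$.
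The closing twirl makes it proportional to $I$ again.
One pass through step 3 therefore multiplies it by
\begin{align}\label{eq:word}
\bbE\sum_{i_1,\dots,i_T}\tau(\tilde X_{2T}\cdots\tilde X_1),\qquad \tilde X_t=Q_{B(t)}X_tQ_{B(t)} .
\end{align}
A noncrossing partition has a block of consecutive positions.
Averaging over its Pauli replaces the corresponding subword by its normalized trace.
Removing that block leaves a noncrossing partition, so by induction Eq.~\eqref{eq:word} equals $M_\pi$.

For $w$ colors, use $w$ registers, one of which is $\sS$, and apply the uncontrolled twirls to all of them.
On each branch, let $G_t$ first swap the register with the color of the relevant block into $\sS$.
Then $\tilde X_t$ acts on the register with the color of $B(t)$.
The trace in Eq.~\eqref{eq:word} factorizes over colors, and the preceding argument applies to each factor.
\end{proof}

\subsection{Eliminating the control qubit}

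The control is needed only to multiply an operator on one side.
We can imitate this by a signed mixture of Clifford gates, in the spirit of Ref.~\cite{Kimmel2014}, with a total weight that does not depend on $n$.

\begin{lem}\label{lem:noancilla}
Every noncrossing moment can be estimated to any fixed accuracy and confidence by the experiments in Theorem~\ref{thm:main}(d), at a cost independent of $n$.
For unital $\Lambda$ this remains true with unknown SPAM errors and with $\Lambda$ acting after every gate, provided the SPAM constant is bounded away from zero.
\end{lem}

\begin{proof}
Let $C\ne I$ be a Pauli, and put $\Pi_\pm=(I\pm C)/2$.
Let $\mathcal S_\pm$ be conjugation by the Clifford gate $(I\pm\mathrm{i}C)/\sqrt2$, and define
\begin{align}
\mathcal D_\pm(X)=\Pi_\mp X\Pi_\mp+2\tau(\Pi_\pm X)\Pi_\pm .
\end{align}
Each $\mathcal D_\pm$ is a mixture of Clifford gates.
Indeed, in a Clifford frame where $C$ is the operator $Z_1$ on the first qubit, it applies a randomly signed random Pauli to the other qubits, controlled on $Z_1=\pm1$.
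Direct expansion gives $(\mathcal S_+-\mathcal S_-)(X)=\mathrm{i}[C,X]$ and
$(\mathcal D_--\mathcal D_+)(X)=\frac12\{C,X\}-\tau(X)C-\tau(CX)I$.
Hence
\begin{align}\label{eq:onesided}
XC=(\mathcal D_--\mathcal D_+)(X)+\tfrac{\mathrm{i}}{2}(\mathcal S_+-\mathcal S_-)(X)+\tau(X)C+\tau(CX)I .
\end{align}
The coefficients have total modulus $5$.

Equation~\eqref{eq:word} can be written as $M_\pi=\bbE\,\tau\bigl(\Omega_T\Lambda\Omega_{T-1}\cdots\Lambda\Omega_0(I)\bigr)$, where each $\Omega_t$ multiplies on the left and right by known Paulis and a phase.
Each $\Omega_t$ is therefore, up to a phase, a map $X\mapsto XC$ followed by a Pauli conjugation.
Expand those of $\Omega_1,\dots,\Omega_{T-1}$ that have $C\neq I$ using Eq.~\eqref{eq:onesided}.
The two rank-one terms cut the sequence into pieces.
This expresses $M_\pi$ as a known linear combination, of total weight at most $5^{T-1}$, of products of at most $T$ numbers
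\begin{align}\label{eq:path}
x=\tau\bigl(Q\,\Lambda\mathcal C_{\ell-1}\Lambda\cdots\mathcal C_1\Lambda(P)\bigr)\in[-1,1].
\end{align}
Here $P$ and $Q$ are Paulis and the $\mathcal C_j$ are Clifford channels.
To measure $x$, prepare a uniformly random state from the product eigenbasis of $P$, run the sequence, measure $Q$, and multiply by the input eigenvalue.
Sampling the products according to their weights and estimating each factor has a cost independent of $n$.

For the second claim, note that $x$ is known if $Q=I$, and for unital $\Lambda$ also if $P=I$.
Otherwise choose Cliffords $C_{\rm in}$ taking $Z_1$ to $P$ and $C_{\rm out}$ taking $Q$ to $Z_1$.
Run the gates $C_{\rm in}P_0,\ \mathcal C_1,\dots,\mathcal C_{\ell-1},\ P_1C_{\rm out}$ with random Paulis $P_0$ and $P_1$.
As in character benchmarking~\cite{Helsen2019}, weight the outcome by the commutation signs of $P_0$ and $P_1$ with $Z_1$.
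Each weighted average acts as $X\mapsto\tau(Z_1X)Z_1$.
For an actual state $\rho$ and observable $O$, the mean is $Ax$ with $A=\tr(Z_1\rho)\,\tau(O\Lambda(Z_1))$.
The single gate $P_0$, weighted in the same way, has mean $A$.
The ratio of the two means is $x$.
\end{proof}

\section{Proof of completeness}\label{sec:proof}

We now show that an arbitrary protocol, averaged over the choice of basis, depends only on moments up to a small error.
Write $\bar g(\Lambda)$ for its mean output, and set
\begin{align}
\beta=\|\Lambda(I)\|,\qquad \Gamma_T=16^{2T}(2T)! .
\end{align}
Note that $\beta\ge1$, that $\beta=1$ for unital noise, and that idle qubits do not change $\beta$.

\begin{thm}\label{thm:finite}
For every $(T,k)$-protocol with $d\ge\Gamma_T$, there are coefficients $c_\pi$, indexed by the noncrossing partitions of length $T$, with $\sum|c_\pi|\le\Gamma_T$ and
\begin{align}\label{eq:finite}
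\Bigl|\bbE_V\,\bar g(\Lambda^V)-\sum_\pi c_\pi M_\pi(\Lambda)\Bigr|\le2\,\Gamma_T\,\beta^T\,2^{(k-n)/2}
\end{align}
for every $n$-qubit channel $\Lambda$, where $V$ is Haar random.
If all partitions are allowed, the same holds with $2^{-n}$ in place of $2^{(k-n)/2}$, for every $k$.
\end{thm}

We need some notation and three lemmas.
After refining the outcomes, we may assume that each has a single Kraus operator.
Write $y=(y_0,\dots,y_T)$, let $N_0^y$ be the unnormalized initial vector, and let $N_t^y$ be the operator applied after call $t$.
Each $N_t^y$ depends only on $y_0,\dots,y_t$.
For arbitrary operators $X_t$ on $\sS$, define
\begin{align}\label{eq:W}
\begin{split}
\psi_y&=N_T^yX_T\cdots N_1^yX_1N_0^y,\qquad
\phi_y=N_T^yX_{T^*}\ct\cdots N_1^yX_{1^*}\ct N_0^y,\\
W(X_1\otimes\dots\otimes X_{2T})&=\sum_yg(y)\langle\phi_y|\psi_y\rangle .
\end{split}
\end{align}
Then $W$ extends to a linear functional.
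Inserting Eq.~\eqref{eq:letters} and summing over the Kraus indices gives $\bar g(\Lambda)$.

For a permutation $\sigma$ of $\{1,\dots,2T\}$ with $\#\sigma$ cycles, put $|\sigma|=2T-\#\sigma$ and
\begin{align}
R_\sigma=\sum_{x_1,\dots,x_{2T}}\bigotimes_t\ket{x_t}\bra{x_{\sigma(t)}},\qquad
w_\sigma=d^{-|\sigma|}W(R_\sigma),\qquad
M_\sigma=\sum_{i_1,\dots,i_T}\prod_{\text{cycles}}\tau(X_tX_{\sigma(t)}X_{\sigma^2(t)}\cdots),
\end{align}
where the last expression uses Eq.~\eqref{eq:letters}.
We identify a partition with the permutation that runs through each block in decreasing order, $b_\ell\mapsto\dots\mapsto b_1\mapsto b_\ell$.
The two definitions of $M_\pi$ then agree.

\begin{lem}\label{lem:word}
Consider a product of $\ell$ letters $K_i$ or $K_i\ct$, possibly acting on different copies of $\sS$, in which each index symbol occurs at most twice.
Let $H_j$ be its sum over the repeated indices, where $j$ lists the other indices.
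Then $\|\sum_jH_j\ct H_j\|\le\beta^\ell$.
In particular, $|M_\sigma|\le\beta^T$ for every $\sigma$.
\end{lem}

\begin{proof}
Give each index symbol its own auxiliary register, and read the product from right to left.
Tensor the first occurrence of a symbol $i$ with $\ket{i}$ and the second with $\bra{i}$, and sum each letter over its index separately.
The product of the resulting operators is $\sum_jH_j\otimes\ket{j}$.
Each factor has norm $1$ or $\sqrt\beta$, since $\sum K_i\ct K_i=I$ and $\sum K_iK_i\ct=\Lambda(I)$.
For the last claim, use one copy of $\sS$ for each cycle of $\sigma$ and take the normalized trace.
\end{proof}

The next lemma shows that causality suppresses every permutation that is not a partition.

\begin{lem}\label{lem:causal}
For every $k$ and $\sigma$ we have $|w_\sigma|\le1$.
If $\sigma$ is not a partition, then $|w_\sigma|\le1/d$.
\end{lem}

\begin{proof}
Store the outcomes in an auxiliary register.
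Then $W(X_1\otimes\dots\otimes X_{2T})=L_{2T}X_{2T}\cdots L_1X_1L_0$, where every $L_t$ is a contraction, $L_0$ is a unit vector and $L_{2T}=L_0\ct$.
In $W(R_\sigma)$, the index $x_{\sigma(t)}$ occurs in a bra at position $t$ and in a ket at position $\sigma(t)$.
Read the expression from right to left.

If $\sigma(t)\ge t$, the bra comes first.
The sum over this index moves the content of $\sS$ into a spare register and later moves it back, and both maps have norm $1$.
If $\sigma(t)<t$, the ket comes first.
The sum then inserts $\sum_x\ket{x}\ket{x}$ and later applies its adjoint, and both maps have norm $\sqrt d$.

Let $h$ be the number of $t$ with $\sigma(t)\ge t$.
We obtain $|W(R_\sigma)|\le d^{2T-h}$, and so $|w_\sigma|\le d^{\#\sigma-h}$.
Each cycle contributes at least one to $h$, and it contributes exactly one only if it runs in decreasing order.
\end{proof}

The limit on memory is used only in the following lemma.

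\begin{lem}\label{lem:crossing}
If $\pi$ is a crossing partition, then $|w_\pi|\le\sqrt{D/d}$, where $D=2^k$.
\end{lem}

\begin{proof}
Call a pair of successive elements of a block an \emph{arc}, and give each arc an independent random Pauli.
For a block $b_1<\dots<b_\ell$ whose arcs carry $P_1,\dots,P_{\ell-1}$, put $U_{b_j}=P_jP_{j-1}$, with $P_0=P_\ell=I$.
The identity $\bbE\,P_{xy}P_{zw}=\delta_{xw}\delta_{yz}/d$, applied to each arc, gives
\begin{align}
d^{-|\pi|}R_\pi=\bbE\,U_1\otimes\dots\otimes U_{2T}.
\end{align}

Since $\pi$ is crossing, it has arcs $(a,c)$ and $(b,e)$ with $a<b<c<e$.
Call their Paulis $P$ and $Q$.
Fix all other Paulis and absorb them into the instruments.
The vectors $\psi_y$ and $\phi_y$ in Eq.~\eqref{eq:W} are then produced by two possibly different sequences of normalized instruments on $\sS\sM$, with the same outcome labels.
It is enough to bound
\begin{align}
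w=\bbE_{P,Q}\sum_yg(y)\langle\phi_y|\psi_y\rangle .
\end{align}
Exchanging $\psi$ and $\phi$ if necessary, we may assume that at least two of the four positions are forward.

\emph{Case 1: $c\le T$.}
Here $\phi_y$ does not depend on $P$, so the Cauchy--Schwarz inequality gives $|w|^2\le\bbE_Q\sum_y\|\bbE_P\psi_y\|^2$.
Operations after position $c$ preserve this sum, so we discard them.
Let $\sum_x\ket{x}_\sS\ket{v_x}_\sM$ be the vector just before the first $P$.
Let $G$ be the product of the operators between the two occurrences of $P$, which includes $Q$ once.
We suppress the dependence of $v_x$ and $G$ on the outcomes.
Since $\bbE_PPGP=I\otimes\tr_\sS(G)/d$, we have
\begin{align}\label{eq:bell}
|w|^2\le\bbE_Q\sum_{y_0,\dots,y_{c-1}}\sum_x\bigl\|\bra{\Phi}_{\sR\sS}\,G\,\ket{\Phi}_{\sR\sS}\ket{v_x}_\sM\bigr\|^2,
\end{align}
where $\sR$ is a reference register.

The right side is the probability that a normalized process ends with $\sR\sS$ in the state $\ket{\Phi}$.
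In that process, the average over $Q$ has the same effect as measuring $\sS$ in a basis and replacing it by a random basis state.
After this step every branch has Schmidt rank at most $D$ across $\sR:\sS\sM$, and later operators on $\sS\sM$ cannot raise the rank.
Such a vector is fixed by a projector $\Pi$ on $\sR$ of rank at most $D$, and $\|\bra{\Phi}\Pi\|^2\le D/d$ (see also Ref.~\cite{Terhal2000}).
Thus $|w|^2\le D/d$.

\emph{Case 2: $b\le T<c$.}
Now $\psi_y$ contains $P$ at call $a$ and then $Q$ at call $b$.
The vector $\phi_y$ contains them in the opposite order, with $Q$ at call $e^*$ and then $P$ at call $c^*$.
The situation is symmetric under exchanging $(\psi,P)$ with $(\phi,Q)$, so we may assume $b\ge c^*$.

In both vectors, replace $P$ by the isometry
\begin{align}
\iota_P:\ \ket{x}_\sS\mapsto\ket{x}_{\sS_P}\ket{\Phi}_{\sS\sR_P},
\end{align}
where the new registers $\sS_P$ and $\sR_P$ are never acted on again.
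Replace $Q$ by $\iota_Q$ in the same way, and call the results $\tilde\psi_y$ and $\tilde\phi_y$.
Contracting the new registers reproduces the average $\bbE\,P_{xy}\overline{P_{zw}}=\delta_{xz}\delta_{yw}/d$.
Hence $w=\sum_yg(y)\langle\tilde\phi_y|\tilde\psi_y\rangle$.

Let $z$ list the outcomes obtained before call $c^*$.
Just after $\iota_P$, the $\tilde\phi$ process is in a state $\xi_z\otimes\ket{\Phi}_{\sS\sR_P}$, where $\xi_z$ is a vector on $\sS_Q\sR_Q\sS_P\sM$.
The marginal of $\xi_z$ on $\sS_Q\sR_Q\sS_P$ has rank at most $D$.
Let $\Pi_z$ project onto its support.
Later operations leave these registers alone, so $\Pi_z\tilde\phi_y=\tilde\phi_y$ for every $y$ extending $z$.
Therefore
\begin{align}
|w|^2\le\sum_y\|\Pi_z\tilde\psi_y\|^2 .
\end{align}
Because $b\ge c^*$, the list $z$ is fixed before call $b$, and we may evaluate this sum just after $\iota_Q$ in the $\tilde\psi$ process.
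Each branch there has the form $\xi'\otimes\ket{\Phi}_{\sS\sR_Q}$.
Its marginal on $\sS_Q\sR_Q\sS_P$ has a maximally mixed factor on $\sR_Q$, and so has operator norm at most $\|\xi'\|^2/d$.
The branch contributes at most $D\|\xi'\|^2/d$, and the numbers $\|\xi'\|^2$ sum to one.
\end{proof}

We combine these bounds with the standard expansion of a Haar twirl in free cumulants~\cite{Collins2006,Fava2023}.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
By Schur--Weyl duality there are numbers $\kappa_\sigma$ with
\begin{align}\label{eq:schur}
\bbE_V\sum_{i_1,\dots,i_T}\bigotimes_tVX_tV\ct=\sum_\sigma\kappa_\sigma d^{-|\sigma|}R_\sigma,
\qquad\text{so that}\qquad
\bbE_V\,\bar g(\Lambda^V)=\sum_\sigma w_\sigma\kappa_\sigma .
\end{align}
Taking the Hilbert--Schmidt inner product of the first identity with $R_\alpha$ gives
\begin{align}
M_\alpha=\sum_\sigma d^{\,|\alpha|-|\sigma|-|\sigma^{-1}\alpha|}\,\kappa_\sigma .
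\end{align}
The exponent is even and at most zero.
Write $\sigma\preceq\alpha$ when it is zero.
Then $M=(\zeta+\Xi)\kappa$, where $\zeta_{\alpha\sigma}$ is the indicator of $\sigma\preceq\alpha$ and the entries of $\Xi$ lie in $[0,d^{-2}]$.

We use the following known facts about the partial order $\preceq$~\cite{Biane1997,Nica2006}.
One has $\sigma\preceq\alpha$ exactly when $\sigma$ is obtained by dividing each cycle of $\alpha$ into noncrossing parts that inherit its cyclic order.
The number of such $\sigma$ is a product of Catalan numbers and is at most $4^{2T}$.
The M\"obius function $(\zeta^{-1})_{\alpha\sigma}$ vanishes unless $\sigma\preceq\alpha$, and it is then a signed product of Catalan numbers of modulus at most $4^{2T}$.

In the maximum norm on vectors and its induced matrix norm, it follows that $\|\zeta^{-1}\|\le16^{2T}$ and $\|\zeta^{-1}\Xi\|\le\Gamma_T/d^2\le1/d$.
From $\kappa=\zeta^{-1}M-\zeta^{-1}\Xi\kappa$ and Lemma~\ref{lem:word},
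\begin{align}\label{eq:kappa}
\|\kappa\|\le2\cdot16^{2T}\beta^T,\qquad\|\kappa-\zeta^{-1}M\|\le\|\kappa\|/d .
\end{align}

Let $\mathcal P$ be either the set of noncrossing partitions, with $\eta=2^{(k-n)/2}$, or the set of all partitions, with $\eta=1/d$.
In both cases, $\alpha\in\mathcal P$ and $\sigma\preceq\alpha$ imply $\sigma\in\mathcal P$.
Hence
\begin{align}
\sum_{\alpha\in\mathcal P}w_\alpha(\zeta^{-1}M)_\alpha=\sum_{\pi\in\mathcal P}c_\pi M_\pi,
\qquad c_\pi=\sum_{\alpha\in\mathcal P}w_\alpha(\zeta^{-1})_{\alpha\pi}.
\end{align}
These coefficients do not depend on $\Lambda$, and $\sum|c_\pi|\le\Gamma_T$.
Compare this expression with Eq.~\eqref{eq:schur}.
A permutation in $\mathcal P$ contributes an error of at most $\|\kappa\|/d\le\eta\|\kappa\|$.
A permutation outside $\mathcal P$ contributes at most $\eta\|\kappa\|$, by Lemmas~\ref{lem:causal} and~\ref{lem:crossing}.
Summing over the $(2T)!$ permutations and using Eq.~\eqref{eq:kappa} completes the proof.
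\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (a), and fix $\epsilon$.
Taking the median of a constant number of runs gives, for all large $n$, a $(T,k(n))$-protocol with $|\bar g-f|\le3\epsilon$ on the domain and $T$ independent of $n$.
Since $f$ is basis independent, also $|\bbE_V\bar g(\Lambda^V)-f(\Lambda)|\le3\epsilon$.
Let $c^{(n)}$ be the coefficients given by Theorem~\ref{thm:finite}.

Under (U) we have $\beta=1$.
The error in Eq.~\eqref{eq:finite} then tends to zero uniformly, which proves (b).

Under (S), choose a subsequence along which the bounded vectors $c^{(n)}$ converge to some $c$.
Take any $\Lambda$ in the domain and pad it with idle qubits along this subsequence.
Its moments, $f$ and $\beta$ stay fixed, while the error in Eq.~\eqref{eq:finite} tends to zero.
Thus $|f(\Lambda)-\sum c_\pi M_\pi(\Lambda)|\le3\epsilon$ on the whole domain, which proves (b) with coefficients independent of $n$.

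Given (b), estimate each of the finitely many moments in Eq.~\eqref{eq:generated} to within $\epsilon/L$.
Using the ratio $\bar q(1)/\bar q(0)$ from Lemma~\ref{lem:decay} gives (c), and using Lemma~\ref{lem:noancilla} gives (d).
Each of (c) and (d) implies (a).
\end{proof}

\section{Benchmarking with more registers}\label{sec:three}

Lemma~\ref{lem:decay} measures an arbitrary moment, but the number of registers it needs can grow with the length of the moment.
For unital noise this growth can be avoided.
The idea is to replace each call that links two blocks by a long chain of calls, and to route all the chains through two registers.
This parallels the fact that every graph has a subdivision with a two-queue layout~\cite{Dujmovic2005}.

\begin{lem}\label{lem:three}
For every partition $\pi$ and every $\epsilon>0$, there is a finite linear combination of $3$-colorable moments that is within $\epsilon$ of $M_\pi$ on all unital channels, on any number of qubits.
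\end{lem}

\begin{proof}
Choose Kraus operators with $\tau(K_i\ct K_j)=\lambda_i\delta_{ij}$, where the $\lambda_i$ are the nonzero eigenvalues of $J$.
Say that a call is \emph{split} if its two positions lie in different blocks.

\emph{Step 1: inserting weights.}
For a function $\varphi:[0,1]\to[0,1]$, let $M_\pi^\varphi$ be Eq.~\eqref{eq:moment} with an extra factor $\varphi(\lambda_{i_t})$ for every split call $t$.
We claim that
\begin{align}\label{eq:weights}
|M_\pi-M_\pi^\varphi|\le T\sup_{x\in[0,1]}\sqrt x\,(1-\varphi(x)).
\end{align}
For each block $B$, sum its trace over the indices of its unsplit calls.
This leaves a tensor $\Theta_B$ indexed by the split calls that meet $B$.
Single out one such index $i$, and let $j$ list the others.
By cyclicity, $\Theta_B(i,j)$ equals $\tau(K_iH_j)$ or $\tau(K_i\ct H_j)$, with $H_j$ as in Lemma~\ref{lem:word}.
Bessel's inequality and that lemma, with $\beta=1$, give
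\begin{align}
\sum_{i,j}\frac{|\Theta_B(i,j)|^2}{\lambda_i}\le\sum_j\tau(H_j\ct H_j)\le1 .
\end{align}
Thus $\|\Theta_B\|_2\le1$, and after multiplication by $1-\varphi(\lambda_i)$ this norm is at most the supremum in Eq.~\eqref{eq:weights}.
If no split call meets $B$, Lemma~\ref{lem:word} gives $|\Theta_B|\le1$ directly.

The moment is the contraction of the tensors $\Theta_B$, and each index occurs in exactly two different tensors.
Such a contraction is bounded by the product of the $2$-norms, by repeated use of the Cauchy--Schwarz inequality.
Inserting the factors $\varphi$ one at a time proves Eq.~\eqref{eq:weights}.

\emph{Step 2: realizing high powers.}
We show that there is an integer $\ell_0\ge1$, depending only on $\pi$, with the following property.
If each split call $t$ is weighted by $\lambda_{i_t}^{\ell_t}$, with arbitrary integers $\ell_t\ge\ell_0$, then the result is a $3$-colorable moment.

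Replace a split call by a chain of calls numbered $0,\dots,\ell_t$.
The forward position of call $0$ and the backward position of call $\ell_t$ take the places of the two original positions.
For $1\le j\le\ell_t$, the backward position of call $j-1$ and the forward position of call $j$ form a new block, which we call a \emph{link}.
Each link contributes $\tau(K_i\ct K_{i'})=\lambda_i\delta_{ii'}$.
Any time ordering of the calls therefore gives the required weighted moment, as long as it preserves the order within each original block.

After this replacement, no call meets two original blocks.
Give the original blocks disjoint open subintervals of $(0,1)$.
Assign the calls meeting each block provisional times in its interval, in their original order.
Choose these times so that, together with $1$, they are linearly independent over the rationals.

Unsplit calls, and call $0$ of each chain, keep their provisional times.
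The time of each further call of a chain is the image of the previous time under one of the two maps
\begin{align}
h_0(x)=x/2,\qquad h_1(x)=(x+1)/2 .
\end{align}
After $\ell$ steps from $x$ we can reach $(x+r)/2^\ell$ for any integer $0\le r<2^\ell$.
We choose the maps so that call $\ell_t$ lands within $2^{-\ell_t}$ of its provisional time.
For large enough $\ell_0$, the calls of each original block stay in their interval and in their order.
All times are distinct by linear independence, so they define an ordering of the calls.

The original blocks occupy disjoint intervals of time, so they do not cross one another.
Give them the first color.
Color each link by the map, $h_0$ or $h_1$, that defines it.
These maps are increasing, so for two links of the same color, the one with the earlier backward call also has the earlier forward call.
The two links are therefore nested.
This is a $3$-coloring.

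\emph{Step 3: choosing the weight.}
Take $\varphi(x)=1-(1-x^{\ell_0})^N$.
All its monomials have degree at least $\ell_0$, so Step 2 makes $M_\pi^\varphi$ a linear combination of $3$-colorable moments.
The right side of Eq.~\eqref{eq:weights} tends to zero as $N\to\infty$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:memory}]
Necessity follows as in the proof of Theorem~\ref{thm:main}, using the last sentence of Theorem~\ref{thm:finite}.
Conversely, a partition of length $T$ is $2T$-colorable.
By Lemma~\ref{lem:decay}, any fixed finite family of moments can be measured with $n^2$ ancillas once $n$ is large.
Under (U), Lemma~\ref{lem:three} lets us use only $3$-colorable moments, which need $2n+1$ ancillas.
\end{proof}

\section{Estimating standard figures of merit}\label{sec:examples}

We call a parameter \emph{RB-scalable} if it satisfies the equivalent conditions of Theorem~\ref{thm:main}.

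\subsection{Trace distance}

Let $\pi_T$ consist of the nested pairs $\{t,(t+1)^*\}$ for $1\le t<T$, together with the singletons $\{T\}$ and $\{1^*\}$.
In the corresponding protocol both branches receive the same random twirls, but one branch receives them one call later.
The moment is
\begin{align}\label{eq:delay}
M_{\pi_T}=\sum_{i_1,\dots,i_T}\tau(K_{i_T})\,\tau(K_{i_T}\ct K_{i_{T-1}})\cdots\tau(K_{i_2}\ct K_{i_1})\,\tau(K_{i_1}\ct)
=\bra{\Phi}J^T\ket{\Phi}=\int x^T\,d\mu(x),
\end{align}
where $\mu$ is the spectral measure of $J$ in the state $\ket{\Phi}$.

\begin{cor}\label{cor:trace}
Every weakly continuous $[-1,1]$-valued function of the probability measure $\mu$ on $[0,1]$ is RB-scalable on the set of all channels.
This includes the trace distance $\Delta=\frac12\bigl\|J-\ket{\Phi}\bra{\Phi}\bigr\|_1$.
\end{cor}

\begin{proof}
Such a function satisfies (S).
The probability measures on $[0,1]$ form a compact set and are separated by the integrals in Eq.~\eqref{eq:delay}.
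By the Stone--Weierstrass theorem, the function is a uniform limit of polynomials in these integrals, and such polynomials are linear combinations of noncrossing moments.

The operator $\ket{\Phi}\bra{\Phi}-J$ is traceless and has at most one positive eigenvalue, so its largest eigenvalue is $\Delta$.
For $z>0$, we have $\ket{\Phi}\bra{\Phi}\le J+zI$ exactly when $\int(x+z)^{-1}d\mu(x)\le1$.
Thus $\Delta$ is the infimum of such $z$.
The integral is strictly decreasing in $z$ and weakly continuous in $\mu$, so $\Delta$ is weakly continuous.
\end{proof}

\subsection{Unitarity and the incoherent error rate}

The Choi spectrum is unchanged by unitary miscalibration, so functions of it are natural measures of incoherent error.
Let $\lambda$ be the largest eigenvalue of $J$, which is the weight of the leading Kraus operator~\cite{Carignan2019}, and let $s=1-\lambda$.

\begin{thm}\label{thm:spectrum}
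On the channels with $F\ge2/3$, a $[-1,1]$-valued function of the nonzero Choi eigenvalues is RB-scalable if and only if it is a continuous function of $\lambda$ alone.
\end{thm}

\begin{proof}
We have $\lambda\ge F\ge2/3$, and every other eigenvalue is at most $s\le1/3$.
Let $a=\mu(\{\lambda\})$.
Then $2/3\le F\le a+(1-a)/3$, so $a\ge1/2$ and
\begin{align}\label{eq:leading}
M_{\pi_T}=a\lambda^T(1+\eta_T),\qquad 0\le\eta_T\le(s/\lambda)^T\le2^{-T}.
\end{align}
Hence $M_{\pi_T}^{1/T}\to\lambda$ uniformly, and Corollary~\ref{cor:trace} gives sufficiency.

For necessity, fix a maximum length $T$ and an integer $\ell$ with $2^\ell>T$.
Let $U_1,\dots,U_N$ act on disjoint sets of $\ell$ qubits, each as the diagonal matrix of all $2^\ell$th roots of unity.
For $s\le1/3$ and a probability vector $p$, the channel
\begin{align}\label{eq:family}
\Lambda(X)=(1-s)X+s\sum_jp_jU_jXU_j\ct
\end{align}
has $F=1-s$ and Choi spectrum $(1-s,sp_1,\dots,sp_N)$.
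Every spectrum in the domain arises in this way.

We claim that the noncrossing moments of length at most $T$ do not depend on $p$.
Fix the set of calls at which some $U_j$ is applied, and delete the positions of the other calls.
A block has normalized trace $1$ if it contains each $U_j$ as often as $U_j\ct$, and trace $0$ otherwise.
A nonzero term therefore requires every remaining block to have equally many forward and backward positions.
Noncrossing blocks that meet both halves are nested.
Working inward from the outermost block, each of them then contains both positions of each of its calls.
In that case the product of traces is $1$ whichever $U_j$ are applied.

Each of these moments is thus a polynomial in $s$ alone.
By Theorem~\ref{thm:main}, an RB-scalable function of the spectrum is a uniform limit of polynomials in $s$.
\end{proof}

The unitarity $u$ of Ref.~\cite{Wallman2015} satisfies $d^2\tr J^2=\tau(\Lambda(I)^2)+(d^2-1)u$, so it is within $1/d$ of $\tr J^2$.
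The incoherent error rate confines the latter to the interval
\begin{align}\label{eq:interval}
(1-s)^2\le\tr J^2\le(1-s)^2+s^2 .
\end{align}
The unital channels in Eq.~\eqref{eq:family} approach both endpoints, and by Theorem~\ref{thm:finite} they cannot be told apart in a random basis at bounded cost with $n-\omega(1)$ ancillas.
Under these resource limits, no protocol can guarantee a fixed error below $s^2/2$ for the unitarity.
This settles the question of Ref.~\cite{Harper2019} at size-independent cost.
Since $\tr J^2$ is a $2$-colorable moment, it also shows that Theorem~\ref{thm:main} fails if $n+1$ ancillas are allowed in (a).

For $s$ itself, the general overhead of the classification can be avoided.

\begin{cor}\label{cor:mult}
Suppose that $F\ge2/3$, $s>0$, $2^{-1/s}\le\epsilon\le1/40$ and $0<\delta\le1/2$, and that $|A|$ is at least a known positive constant.
The protocol of Sec.~\ref{sec:protocol}, with adaptively chosen lengths $O(1/s)$, gives an estimate with $|\hat s-s|\le O(\epsilon s)$ with probability at least $1-\delta$ from
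\begin{align}
O\Bigl(\epsilon^{-2}\log\tfrac1\delta+\log\tfrac1s\,\log\bigl[\tfrac1\delta\log\tfrac1s\bigr]\Bigr)
\end{align}
shots, independently of $n$.
\end{cor}

\begin{proof}
We use the ratio estimator and doubling search of Ref.~\cite{Harper2019}.
Run the protocol with $m=1$ and the partition $\pi_T$, so that its mean is $AM_{\pi_T}$.
Let $T_1=\lceil\log_2(1/\epsilon)\rceil$.
By Eq.~\eqref{eq:leading}, the ratio of the means at lengths $T_1+\ell$ and $T_1$ is within $\epsilon$ of $\lambda^\ell$.
The denominator is bounded away from zero, because $T_1\le1+1/s$ implies $\lambda^{T_1}\ge(2/3)^4$.

At stage $j=1,2,\dots$, take $\ell=2^{j-1}$ and form a real estimate of the ratio with error at most $1/40$ and failure probability $\delta/(4j^2)$.
By Hoeffding's inequality this takes $O(\log(j/\delta))$ shots.
Stop when the estimate is at most $1/2$.
If no stage fails, the search does not stop at $\ell=1$, and at the final stage $\lambda^\ell\le0.55$ and $\lambda^{\ell/2}>0.45$.
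Thus $\ell=\Theta(1/s)$.

Estimate the ratio at this $\ell$ to within $\epsilon$, with failure probability $\delta/2$.
This gives $\ell\log\lambda$ to within $O(\epsilon)$, and hence $s$ to within $O(\epsilon/\ell)=O(\epsilon s)$.
\end{proof}

\subsection{Parameters that are never scalable}

Theorem~\ref{thm:memory} also rules out parameters for every amount of memory.
The moments of the unitary $\mathrm{diag}(-1,1,\dots,1)$ tend to those of the identity, which recovers the known fact that the diamond distance is not scalable.
There are even quadratic examples.
On unital channels, consider
\begin{align}
\nu(\Lambda)=\sum_{i,j}\tau(K_i\ct K_j\ct K_iK_j),
\end{align}
which lies in $[-1,1]$ by Lemma~\ref{lem:word}.
For Pauli noise, $(1-\nu)/2$ is the probability that two independent errors anticommute.
A quantum switch~\cite{Chiribella2013} measures $\nu$ directly; see Ref.~\cite{Li2026} for the query cost of simulating the switch.

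In Eq.~\eqref{eq:family}, take $N=n$ and $p$ uniform, and replace the $U_j$ by independent Paulis that either all commute or all anticommute.
The two channels have $\nu=1$ and $\nu=1-2s^2(1-1/n)$.
Consider a term of a moment in which no $U_j$ is drawn twice.
For both channels, its product of traces is $0$ if a call applying some $U_j$ is split, and is $1$ otherwise.
Their moments of length $T$ therefore differ by at most $T^2/n$.
So $\nu$ is not generated by the moments, and it is not scalable with any number of ancillas.

\section{Conclusion}

We have classified the basis-independent noise parameters that can be estimated at size-independent cost, for unital noise and for parameters unaffected by idle qubits.
With $n-\omega(1)$ ancillas they are generated by the noncrossing moments, and random Clifford sequences estimate all of them.
With unlimited memory they are generated by all moments, and for unital noise three registers and a control qubit suffice.
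For experiments on a single register, these results favor reporting the incoherent error rate $1-\lambda$, which can be estimated to arbitrary accuracy and fixes the Choi purity up to the second-order interval in Eq.~\eqref{eq:interval}.

The classification concerns one fixed Markovian channel, and does not cover gate-dependent noise or drift.
It does not decide which parameters can be estimated at a cost polynomial in $n$.
Our conversion of a $T$-call protocol into RB has an overhead at least exponential in $T$, and we do not know whether this is necessary.
We also leave open whether two registers suffice in Theorem~\ref{thm:memory}, and whether any fixed number of registers suffices for nonunital noise.

\end{document}
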